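# Non-Stable Vectors with α-Stable Projections and the Limits of Projection-Based Validation

Claude

*Autonomous unpublished manuscript*

## Abstract

A generator of multivariate $\alpha$-stable vectors can be checked through its one-dimensional projections. For $0<\alpha<1$, however, an example of Marcus shows that all projections of a vector may be $\alpha$-stable while the vector is not. This paper determines, in every dimension, exactly which spectral measures admit such examples. For $1/2<\alpha<1$, they are those that dominate a centered measure which is not symmetric. For $\alpha\le 1/2$, they are those that dominate a centered measure which is not carried by a line. We then ask how many projections identify a stable law among all laws with $\alpha$-stable projections. When the spectral measure has a symmetric support not contained in a line, finitely many suffice if and only if the support is finite and $\alpha>1/2$. In the plane, for $1/2<\alpha<1$ and a symmetric support on $m$ lines, the minimal number is $m+1$. In particular, the four-mass test used for the AUB-HTP package identifies its target within this class when $1/2<\alpha<2$. When $\alpha\le1/2$, an explicit non-stable law has the prescribed projection in every tested direction.

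## 1 Introduction

Multivariate $\alpha$-stable laws model dependent heavy-tailed data. Their densities are hard to evaluate, whereas their projections are scalar stable laws with computable parameters. Projections are therefore a convenient way to validate a random number generator. Tabbara et al. [1] validate their AUB-HTP package in this way. They apply Kolmogorov–Smirnov (KS) tests along finitely many directions, for an isotropic and a four-mass spectral measure, with $\alpha=0.6$ and $\alpha=1.1$.

Two obstacles limit what this procedure can certify. Only finitely many directions are examined, and stability of all projections need not imply stability of the vector. That implication holds for $\alpha\geq1$ [2, Theorem 2.1.5], the case $\alpha=1$ being settled in [3]. It was asserted for all $\alpha$ in [4], until Marcus [5] disproved it for $\alpha<1$. His example, as presented in [2, Section 2.2], has characteristic function $\exp\{-r^\alpha+\mathrm i\varepsilon r\cos3\theta\}$ in polar coordinates, and thus perturbs the isotropic law. In [6], the authors show that the implication is restored for infinitely divisible vectors. To our knowledge, the spectral measures for which it fails have not been identified.

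Regarding finitely many directions, a planar law with $m$ atoms is determined by $m+1$ projections [7]. In [8], the authors prove that $(d^2+d)/2$ projections are necessary and sufficient within the elliptical family. Neither result covers stable laws with discrete spectral measures.

The main contributions of this work are:

- (i) a necessary and sufficient condition on the spectral measure, for $0<\alpha<1$, for a non-stable vector with stable projections to exist (Theorem 1);
- (ii) for discrete spectral measures, the exact form of such vectors when $1/2<\alpha<1$, and further families that appear at $\alpha=1/2,1/3,\dots$ (Theorem 2);
- (iii) a criterion for finitely many directions to identify a stable law among laws with $\alpha$-stable projections, which is complete in the plane and for symmetric supports (Theorem 3);
- (iv) matching upper and lower bounds on the number of directions in the plane, for symmetric supports and $1/2<\alpha<1$ (Theorem 4).

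The idea of perturbing the location parameter is due to Marcus. We realize the perturbation through a signed Lévy measure, as in the theory of quasi-infinitely divisible laws [9]. The thresholds come from counting large jumps, a principle known from tail estimates for stable densities [10].

**Notations.** Lines, planes and subspaces pass through the origin, and $\Pi_G$ is the orthogonal projection onto $G$. Measures are nonnegative unless stated otherwise, and measures on $\mathbb S^{d-1}$ are finite. The reflection of $\rho$ in the origin is $\check\rho$. We call $\rho$ *symmetric* if $\check\rho=\rho$, *centered* if $\int s\,\rho(ds)=0$, and *discrete* if its support is finite. We say that $\Lambda$ *dominates* $\rho$ if $\rho\le C\Lambda$ for some $C$. We say that $\Lambda$ *surrounds* a subspace $G\ne\{0\}$ if $\Lambda\{s\in G:\langle\theta,s\rangle>0\}>0$ for every nonzero $\theta\in G$. The positive constants $c$ and $C$ may change from line to line.

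## 2 Preliminaries on α-Stable Projections

**Definition 2.1** [2]. For $0<\alpha<2$, an $\alpha$-stable vector has characteristic function $\exp\{-\Psi_\Lambda(t)+\mathrm i\langle t,\mu\rangle\}$, where

$$\Psi_\Lambda(t)=\int_{\mathbb S^{d-1}}\psi_\alpha(\langle t,s\rangle)\Lambda(ds),\qquad \psi_\alpha(u)=\begin{cases}|u|^\alpha\left[1-\mathrm i\operatorname{sign}(u)\tan\frac{\pi\alpha}2\right]&\alpha\ne1\\ |u|\left[1+\mathrm i\frac2\pi\operatorname{sign}(u)\ln|u|\right]&\alpha=1.\end{cases}$$

The pair $(\Lambda,\mu)$ is unique. We allow degenerate laws, and write $P_\Lambda$ for the law with $\mu=0$. For $\alpha<1$,

$$\Psi_\Lambda(t)=\int\left(1-e^{\mathrm i\langle t,y\rangle}\right)\nu(dy),\tag{1}$$

where the Lévy measure $\nu$ is the image of $c_\alpha r^{-1-\alpha}dr\,\Lambda(ds)$ under $(r,s)\mapsto rs$, and $c_\alpha>0$.

**Definition 2.2.** A vector $X$ is *projection-stable* if every $\langle t,X\rangle$ is $\alpha$-stable or constant. A *location function* is a continuous $\delta:\mathbb R^d\to\mathbb R$ with $\delta(ut)=u\delta(t)$ for all real $u$.

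By homogeneity and uniform continuity on bounded sets, a location function satisfies, for each fixed $w$,

$$|\delta(t)|\le C\|t\|,\qquad \delta(t+w)-\delta(t)=o(\|t\|)\quad\text{as }\|t\|\to\infty.\tag{2}$$

We assume $0<\alpha<1$ in the rest of this section, in Section 3 and in the appendices. The first lemma is standard (compare [6]).

**Lemma 1.** *A vector $X$ is projection-stable if and only if $\phi_X=\exp\{-\Psi_\Lambda+\mathrm i\delta\}$ for a measure $\Lambda$ and a location function $\delta$. The law of $\langle t,X\rangle$ determines, and is determined by, $\Psi_\Lambda(t)$ and $\delta(t)$. The vector is stable if and only if $\delta$ is linear.*

*Proof.* A characteristic function of this form clearly has stable projections. Conversely, if $X$ is projection-stable, then $\phi_X$ has no zeros, and so has a continuous logarithm $L$ with $L(0)=0$. There are unique $\Psi(t)\in\mathbb C$ and $\delta(t)\in\mathbb R$ with $L(ut)=-u^\alpha\Psi(t)+\mathrm iu\delta(t)$ for all $u>0$. They are positively homogeneous of degrees $\alpha$ and $1$. The identity $(2-2^\alpha)\mathrm i\delta(t)=L(2t)-2^\alpha L(t)$ shows that $\delta$ is continuous and odd.

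Since $\phi_X(n^{-1/\alpha}t)^n\to e^{-\Psi(t)}$, this continuous limit is a strictly stable characteristic function. Hence $\Psi=\Psi_\Lambda$ for some $\Lambda$. The remaining claims follow from uniqueness. ∎

We call $\Lambda$ the spectral measure of $X$. It fixes the scale and skewness of every projection, and $\delta$ gives their locations.

**Definition 2.3.** $\mathcal D(\Lambda)$ is the set of location functions $\delta$ such that $\exp\{-a\Psi_\Lambda+\mathrm i\delta\}$ is a characteristic function for some $a>0$.

One may always increase $a$. Rescaling $t$ then shows that $\delta\in\mathcal D(\Lambda)$ if and only if $\exp\{-\Psi_\Lambda+\mathrm i\varepsilon\delta\}$ is a characteristic function for all small $\varepsilon>0$. If $\Lambda$ dominates a measure $\Lambda'$ carried by a subspace $G$, then adding an independent stable vector gives

$$\delta\in\mathcal D(\Lambda')\text{ in the space }G\quad\Longrightarrow\quad\delta\circ\Pi_G\in\mathcal D(\Lambda).\tag{3}$$

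### Logarithmic location functions

Write a test function as $f(x)=\int\tilde f(t)e^{\mathrm i\langle t,x\rangle}dt$. For a real, odd, continuous $F$ of polynomial growth, define a tempered distribution by

$$\langle T_F,f\rangle=\mathrm i\int F(t)\tilde f(t)\,dt.$$

It is real and odd, and it vanishes off the origin if and only if $F$ is a polynomial. For a location function and $\lambda>0$,

$$\langle T_\delta,f(\lambda\,\cdot)\rangle=\lambda\langle T_\delta,f\rangle.\tag{4}$$

We use three facts from [11, Theorems 2.3.3, 2.3.5 and 7.1.18].

- (F1) A distribution of order $N$ is annihilated by any smooth factor whose derivatives of order at most $N$ vanish on its support.
- (F2) A compactly supported distribution carried by a line is a finite sum of transverse derivatives of distributions on that line.
- (F3) If a homogeneous distribution is smooth off the origin, so is its Fourier transform.

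For a measure $\rho$ on the sphere, let $\eta_\rho$ be the image of $r^{-2}dr\,\rho(ds)$ under $(r,s)\mapsto rs$, and put

$$\delta_\rho(t)=\int\langle t,s\rangle\ln|\langle t,s\rangle|\,\rho(ds),\qquad 0\ln0=0.$$

**Lemma 2.**

- *(a) $\delta_\rho$ is a location function if and only if $\rho$ is centered. It is linear if and only if $\rho$ is symmetric.*
- *(b) If $\delta$ is a location function and $T_\delta=\frac12(\check\eta_\rho-\eta_\rho)$ off the origin, then $\delta-\delta_\rho$ is linear and $\rho$ is centered.*
- *(c) A location function that is $C^\infty$ off the origin is the sum of a linear function and some $\delta_\rho$, where $\rho$ is centered and has a bounded density on the sphere.*

*Proof.* We have $\delta_\rho(ut)=u\delta_\rho(t)+u\ln|u|\,\langle t,\int s\,\rho(ds)\rangle$, which gives the first claim. A change of variables shows that $\int_0^\infty(\sin ur-ur\mathbf 1_{r\le1})r^{-2}dr=c_0u-u\ln|u|$ for a constant $c_0$. Therefore

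$$\delta_\rho(t)=-\int\left(\sin\langle t,y\rangle-\langle t,y\rangle\mathbf 1_{\|y\|\le1}\right)\eta_\rho(dy)+c_0\Big\langle t,\int s\,\rho(ds)\Big\rangle.\tag{5}$$

By Fubini's theorem, $T_{\delta_\rho}=\frac12(\check\eta_\rho-\eta_\rho)$ off the origin. So a linear $\delta_\rho$ forces $\rho$ to be symmetric, and a symmetric $\rho$ gives $\delta_\rho=0$.

In (b), $\delta-\delta_\rho$ is an odd polynomial of growth $O(\|t\|\ln\|t\|)$, and hence is linear. Part (a) then shows that $\rho$ is centered.

In (c), by (F3) and (4), $T_\delta$ equals $\omega(y/\|y\|)\|y\|^{-d-1}$ off the origin, with $\omega$ smooth and odd. Apply (b) to the measure with density $\|\omega\|_\infty-\omega$. ∎

## 3 Constructing Non-Stable Vectors with Stable Projections

### 3.1 The classification

**Theorem 1.** *Let $0<\alpha<1$, and let $\Lambda$ be any finite measure on $\mathbb S^{d-1}$. A non-stable, projection-stable vector with spectral measure $\Lambda$ exists if and only if the following holds.*

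- *For $1/2<\alpha<1$: $\Lambda$ dominates a centered measure that is not symmetric.*
- *For $0<\alpha\le1/2$: $\Lambda$ dominates a centered measure that is not carried by a line.*

For example, three masses at $120^\circ$ admit such a vector for every $\alpha<1$. Four masses at $\pm e_1,\pm e_2$ admit one exactly when $\alpha\le1/2$. A spectral measure carried by an open hemisphere never does.

**Theorem 2.** *Let $0<\alpha<1$ and let $\Lambda$ be discrete.*

- *(a) If $\alpha>1/2$, then $\mathcal D(\Lambda)$ consists exactly of the functions $\langle\cdot,\mu\rangle+\delta_\rho$, where $\mu\in\mathbb R^d$ and $\rho$ is centered and dominated by $\Lambda$.*
- *(b) If $\Lambda$ surrounds a subspace $G$ with $\dim G\le1/\alpha$, then $\delta\circ\Pi_G\in\mathcal D(\Lambda)$ for every location function $\delta$ on $G$ that is $C^\infty$ off the origin.*
- *(c) If $\Lambda$ has support $\{\pm e_1,\dots,\pm e_d\}$, then every member of $\mathcal D(\Lambda)$ is a sum of location functions that each depend on at most $\lfloor1/\alpha\rfloor$ coordinates.*

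Part (c) shows that the bound $1/\alpha$ in (b) cannot be raised.

### 3.2 Ingredients of the proofs

Let $H$ be the span of the supports of all centered measures dominated by $\Lambda$. Sums of such measures are of the same kind, so a single one has a support that spans $H$.

**Lemma 3.** *Every subspace surrounded by $\Lambda$ lies in $H$. If $H\neq\{0\}$, then $\Lambda$ surrounds $H$. If, in addition, every centered measure dominated by $\Lambda$ is symmetric, then $\Lambda|_H$ is discrete and has a symmetric support.*

*Proof.* If $\Lambda$ surrounds $G$, then $\theta\mapsto\int_Ge^{\langle\theta,s\rangle}\Lambda(ds)$ tends to infinity with $\|\theta\|$ on $G$, and so has a minimizer $\theta^*$. The measure $\rho_G=e^{\langle\theta^*,s\rangle}\Lambda|_G$ is centered and its support spans $G$. Thus $G\subset H$. A nonzero centered measure surrounds the span of its support, which gives the second claim.

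Under the last hypothesis, $\rho_H$ is symmetric, and it has the same support as $\Lambda|_H$. Suppose that this support meets more than $\ell=\dim H$ lines. Choose caps $A_0,\dots,A_\ell$ of positive $\rho_H$-measure such that all the sets $\pm A_j$ are disjoint. There are $a_j\in[-1,1]$, not all zero, with $\sum_ja_j\int_{A_j}s\,\rho_H(ds)=0$. Then $(1+\sum_ja_j\mathbf 1_{A_j})\rho_H$ is centered and not symmetric, a contradiction. ∎

The first proposition below constructs the examples, and the other two restrict them. Their proofs are deferred to Appendices A and B.

**Proposition 1.** *Let $\rho$ be centered. Then $\delta_\rho\in\mathcal D(\Lambda)$ in each of the following cases.*

- *(i) $\Lambda$ dominates $\rho$.*
- *(ii) $\Lambda$ is discrete and surrounds a subspace $G$ with $\dim G\le1/\alpha$, and $\rho$ is a measure with bounded density on the unit sphere of $G$.*

**Proposition 2.** *Let $\Lambda$ be discrete, and let $K$ be the union of the closed convex cones generated by at most $\lfloor1/\alpha\rfloor$ of its atoms. If $\delta\in\mathcal D(\Lambda)$, then $T_\delta\geq0$ off $K$, and $T_\delta=0$ off $K\cup(-K)$.*

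**Proposition 3.** *Every $\delta\in\mathcal D(\Lambda)$ is the sum of a linear function and $\delta_H\circ\Pi_H$, where $\delta_H\in\mathcal D(\Lambda|_H)$ in the space $H$. In particular, $\delta$ is linear if $\dim H\le1$.*

Informally, a nonlinear location function removes probability of order $R^{-1}$ from some region at distance $R$. A region that needs $k$ large jumps to be reached has probability of order $R^{-k\alpha}$. It can absorb this loss only if $k\alpha\le1$.

### 3.3 Proof of Theorem 2

Part (b) follows from Lemma 2(c) and Proposition 1(ii). One inclusion in (a) is Proposition 1(i).

For the other inclusion, let $\delta\in\mathcal D(\Lambda)$ and $T=T_\delta$. By Proposition 2, $T$ is carried by the lines through the atoms. Fix a unit vector $v$ on one of these lines. Let $\chi\in C_c^\infty$ have a support that meets the lines only in the open ray $\{rv:r>0\}$. Since $\int\tilde\chi=\chi(0)=0$,

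$$\langle\chi T,e^{\mathrm i\langle t,\cdot\rangle}\rangle=\mathrm i\int\tilde\chi(w)\left[\delta(t+w)-\delta(t)\right]dw=o(\|t\|),\tag{6}$$

where the last step is due to (2) and dominated convergence.

By (F2), for fixed $\langle t,v\rangle$ the left side of (6) is a polynomial in the component of $t$ orthogonal to $v$. By (6), this polynomial is constant, so no transverse derivatives occur. Near the ray, $T$ therefore acts as a distribution in the variable $r>0$ alone. Equation (4) says that this distribution is homogeneous of degree $-2$, so it equals $q(v)r^{-2}dr$ for a real number $q(v)$.

Since $T$ is odd, $q(-v)=-q(v)$. By Proposition 2, $q(v)\geq0$ unless $v$ is an atom. Let $\rho$ give mass $2\max\{-q(v),0\}$ to each $v$. Then $\Lambda$ dominates $\rho$, and $T=\frac12(\check\eta_\rho-\eta_\rho)$ off the origin. Lemma 2(b) completes (a).

For (c), let $k=\lfloor1/\alpha\rfloor$ and assume $k<d$, as otherwise there is nothing to prove. Fix $h\in\mathbb R^d$ and write $\Delta_jg(t)=g(t+h_je_j)-g(t)$. Let $J$ be a set of $k+1$ indices. By Proposition 2, each point in the support of $T_\delta$ has a zero coordinate in $J$. A tempered distribution has finite order, so (F1) gives $\prod_{j\in J}(e^{\mathrm ih_jx_j}-1)^NT_\delta=0$ for large $N$. Equivalently, $\prod_{j\in J}\Delta_j^N\delta=0$.

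We lower the exponents one step at a time. Suppose that $\prod_{j\in J}\Delta_j^{n_j}\delta=0$, with all $n_j\geq1$ and some $n_l\geq2$. Write this equation as $\Delta_l^2g=0$. Since $|J|\geq2$, the function $g$ still contains a difference of $\delta$, so $g(t)=o(\|t\|)$ by (2). The sequence $n\mapsto g(t+nh_le_l)$ is affine and $o(n)$, and hence constant. Thus $\Delta_lg=0$.

We conclude that $\prod_{j\in J}\Delta_j\delta=0$ whenever $|J|>k$. The identity

$$\delta(h)=\sum_{J\subset\{1,\dots,d\}}\Big(\prod_{j\in J}\Delta_j\Big)\delta(0)$$

is then the required decomposition. ∎

### 3.4 Proof of Theorem 1

By Lemma 1, we must decide whether $\mathcal D(\Lambda)$ contains a nonlinear function.

Suppose that $\Lambda$ dominates a centered measure $\rho$ that is not symmetric. Then $\delta_\rho$ is such a function, by Proposition 1(i) and Lemma 2(a). A centered measure on a line is symmetric, so $\rho$ is not carried by a line. The theorem therefore holds in this case for every $\alpha<1$.

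Now suppose that every centered measure dominated by $\Lambda$ is symmetric. If $\dim H\le1$, then neither condition of the theorem holds, and $\mathcal D(\Lambda)$ contains only linear functions by Proposition 3.

If $\dim H\geq2$, then $\Lambda$ dominates a centered measure that is not carried by a line. By Lemma 3, $\Lambda|_H$ is discrete with a symmetric support spanning $H$.

- For $\alpha>1/2$, Theorem 2(a) and Lemma 2(a) show that $\mathcal D(\Lambda|_H)$ contains only linear functions. By Proposition 3, so does $\mathcal D(\Lambda)$.
- For $\alpha\le1/2$, $\Lambda|_H$ surrounds the plane spanned by any two linearly independent atoms. Theorem 2(b) and (3) give a nonlinear member of $\mathcal D(\Lambda)$. ∎

## 4 Validation with Finitely Many Directions

In this section, $d\geq2$ and $\Lambda\ne0$. The target law is $P_\Lambda$, since a known shift can be subtracted. A direction is a nonzero vector, taken up to nonzero multiples.

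**Definition 4.1.** A set $\Theta$ of directions is *conclusive* if $P_\Lambda$ is the only projection-stable law whose projection along each $\theta\in\Theta$ agrees with that of $P_\Lambda$.

This definition grants the tester the knowledge that all untested projections are $\alpha$-stable. The negative results below therefore also hold without that knowledge.

### 4.1 Existence of a conclusive set

**Theorem 3.** *Let $0<\alpha<2$.*

- *(a) If $\Lambda$ is not discrete, no finite set is conclusive.*
- *(b) If $\Lambda$ is discrete and $\alpha>1/2$, some finite set is conclusive.*
- *(c) Let $\Lambda$ be discrete and $\alpha\le1/2$. If $\Lambda$ surrounds a plane, no finite set is conclusive. If it surrounds no plane, and either $d=2$ or its support is symmetric, some finite set is conclusive.*

*Proof.* (a) Let $\Theta$ be finite. Since $L^\infty(\Lambda)$ is infinite-dimensional, it contains a real $g\neq0$ with $|g|\le1$ that is orthogonal to the coordinates of $s$ and to $\psi_\alpha(\langle\theta,s\rangle)$ for all $\theta\in\Theta$. The spectral measure $(1+g)\Lambda$ gives a different law with the same projections along $\Theta$.

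(b) Let the atoms lie on the lines spanned by $v_1,\dots,v_m$. Fix a basis of each $v_j^\perp$. For every choice of one vector $h_j$ from each basis, put

$$Q(s)=\int_0^\infty\prod_{j=1}^m\left(1-\cos(r\langle h_j,s\rangle)\right)r^{-1-\alpha}dr.\tag{7}$$

The product is a linear combination of the functions $1-\cos(r\langle\theta,s\rangle)$, where $\theta=\sum_j\epsilon_jh_j$ and $\epsilon_j\in\{0,\pm1\}$. Hence $Q$ is a linear combination of the functions $|\langle\theta,s\rangle|^\alpha$. Include all these nonzero $\theta$ in $\Theta$.

A competing vector $X$ with spectral measure $\Lambda'$ then satisfies $\int Q\,d\Lambda'=\int Q\,d\Lambda=0$. The functions $Q$ are nonnegative, and their common zeros lie on the $m$ lines. So $\Lambda'$ is carried by those lines.

The continuous logarithm of $\phi_X$ now lies in a finite-dimensional space that depends only on the lines. This follows from Theorem 2(a) for $\alpha<1$, and from the stability of $X$ for $\alpha\geq1$. Finitely many evaluations separate the elements of that space, and we add the corresponding directions to $\Theta$.

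(c) Suppose that $\Lambda$ surrounds a plane $G$, and let $\Theta$ be finite. Choose a nonzero location function on $G$, smooth off the origin, supported in a narrow double cone that avoids the nonzero vectors $\Pi_G\theta$, $\theta\in\Theta$. Theorem 2(b) gives a non-stable law with the prescribed projections.

Under the remaining hypotheses, $\dim H\le1$. For $d=2$ this follows from Lemma 3, and a symmetric discrete support that surrounds no plane lies on one line. As in (b), finitely many directions confine $\Lambda'$ to the lines of $\Lambda$, and finitely many values of $\Psi_{\Lambda'}$ then force $\Lambda'=\Lambda$. The location function is linear by Proposition 3, so adding a basis to $\Theta$ forces it to vanish. ∎

### 4.2 The number of directions

**Theorem 4.** *Let $1/2<\alpha<1$, and let $\Lambda$ be discrete, with atoms on exactly $m$ lines.*

- *(a) For $d=2$, the $m$ normals to these lines, together with any one further direction, are conclusive.*
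- *(b) For every $d$, some set of at most $dm+1$ directions is conclusive.*
- *(c) If the support of $\Lambda$ is symmetric, every conclusive set has at least $m+1$ directions.*

The proof uses two classical facts on conditionally definite kernels [12]. Let $x_1,\dots,x_m$ be distinct reals, let $\sum_ja_j=0$ with $a_j$ real, and put $A(\xi)=\sum_ja_je^{\mathrm i\xi x_j}$. For $0<p<2$, there is $c_p>0$ such that

$$\sum_{j,k}a_ja_k|x_j-x_k|^p=-c_p\int_0^\infty|A(\xi)|^2\xi^{-1-p}d\xi.\tag{8}$$

If also $\sum_ja_jx_j=0$, then

$$\sum_{j,k}a_ja_k(x_j-x_k)^2\ln|x_j-x_k|=2\int_0^\infty|A(\xi)|^2\xi^{-3}d\xi.\tag{9}$$

Either expression vanishes only when all the $a_j$ are zero.

*Proof of Theorem 4.* (a) Rotate so that the further direction is $\theta_0=(1,0)$. The lines are then spanned by vectors $w_j=(1,x_j)$ with distinct $x_j$, and their normals are $\theta_j=(x_j,-1)$. A competing pair $(\Lambda',\delta)$ satisfies

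$$\Psi_{\Lambda'}(\theta_j)=\Psi_\Lambda(\theta_j),\qquad\delta(\theta_j)=0,\qquad 0\le j\le m.\tag{10}$$

*The support.* We use an energy maximization of the kind studied in [13]. Let $(p_j)$ maximize $\sum_{j,k}p_jp_k|x_j-x_k|^\alpha$ over probability vectors. Call the maximum $I$, and put $U(x)=\sum_jp_j|x-x_j|^\alpha$. Optimality gives $U(x_j)\le I$ for all $j$, with equality when $p_j>0$.

The function $U$ is strictly concave between consecutive points of positive weight, and it increases strictly away from their convex hull. Thus $U>I$ at every other point, which forces all $p_j>0$. Now put

$$Q(s)=\sum_{j=1}^mp_j|\langle\theta_j,s\rangle|^\alpha-I|\langle\theta_0,s\rangle|^\alpha.$$

On the circle, $Q(s)=|s_1|^\alpha(U(s_2/s_1)-I)$ if $s_1\ne0$, and $Q(s)=1$ otherwise. So $Q\geq0$, with equality exactly on the $m$ lines. The real parts in (10) give $\int Q\,d\Lambda'=\int Q\,d\Lambda=0$. Hence $\Lambda'$ is carried by these lines.

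*The weights.* We may now write, with real $a_j$ and $b_j$,

$$\Psi_{\Lambda'}(t)-\Psi_\Lambda(t)=\sum_j|\langle t,w_j\rangle|^\alpha\left(a_j+\mathrm ib_j\operatorname{sign}\langle t,w_j\rangle\right).$$

At $\theta_0$, equation (10) gives $\sum a_j=\sum b_j=0$. For $k\ge1$, we have $\langle\theta_k,w_j\rangle=x_k-x_j$. Multiply the real part of the equation at $\theta_k$ by $a_k$, and its imaginary part by $b_kx_k$. Summing over $k$ and symmetrizing yields

$$\sum_{j,k}a_ja_k|x_j-x_k|^\alpha=0,\qquad\sum_{j,k}b_jb_k|x_j-x_k|^{1+\alpha}=0.$$

Since $1+\alpha<2$, equation (8) applies to both sums. Hence $\Lambda'=\Lambda$.

*The location.* By Theorem 2(a), after absorbing the normalization of the $w_j$ into the linear part,

$$\delta(t)=\langle t,\mu\rangle+\sum_jq_j\langle t,w_j\rangle\ln|\langle t,w_j\rangle|,\qquad\sum_jq_jw_j=0.\tag{11}$$

The condition $\delta(\theta_0)=0$ gives $\mu_1=0$. Using $\sum_kq_kx_k=0$, we obtain

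$$0=\sum_kq_kx_k\delta(\theta_k)=\frac12\sum_{j,k}q_jq_k(x_j-x_k)^2\ln|x_j-x_k|.$$

By (9), all $q_j$ vanish. Then $\delta(\theta_1)=0$ gives $\mu_2=0$.

(b) Rotate so that the lines are spanned by $w_j=(1,x_j)$, with $x_j\in\mathbb R^{d-1}$. For a unit vector $u\in\mathbb R^{d-1}$, let $G_u$ be the plane spanned by $e_1$ and $(0,u)$. By (a), $e_1$ and at most $m$ further directions force the projection onto $G_u$ to have the right law. By Lemma 1, this means that $\delta=0$ on $G_u$, and that the Lévy measures $\nu'$ and $\nu$ of $\Lambda'$ and $\Lambda$ have the same image in $G_u\setminus\{0\}$.

Apply this to the $d-1$ coordinate vectors $u$. It confines $\nu'$ to the lines spanned by $(1,y)$, where $y$ ranges over a finite grid determined by $\Lambda$. Apply it once more, to a vector $u$ for which $\langle u,\cdot\rangle$ is injective on the grid. Then $\Pi_{G_u}$ is injective on the union of those lines, so $\nu'=\nu$.

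Thus $\delta$ has the form (11). For this last $u$, the function $x\mapsto\delta(x,-u)$ is identically zero. It would fail to be differentiable at $\langle u,x_j\rangle$ if $q_j\neq0$. Hence $\delta$ is linear, and it vanishes on planes that span $\mathbb R^d$. We have used $d$ planes, and so at most $dm+1$ directions.

(c) Given $m$ directions $\theta_k$, consider the map $s\mapsto(\psi_\alpha(\langle\theta_k,s\rangle))_{k\le m}\in\mathbb C^m$. Its values at the $2m$ atoms and at one further point $s_0$ are linearly dependent over $\mathbb R$. Choose the sign of the relation so that the coefficient of $s_0$ is nonnegative. Adding a small multiple of the coefficients to the masses of $\Lambda$ gives a different spectral measure with the same $m$ projections. ∎

### 4.3 Isotropic test

For an isotropic target, no finite set is conclusive, by Theorem 3(a). For $\alpha<1$, Lemma 2(c) and Proposition 1(i) show that $\mathcal D(\Lambda)$ contains every location function that is smooth off the origin. This recovers Marcus's example. It also gives non-stable, projection-stable laws whose projections are exactly correct outside any prescribed open double cone.

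### 4.4 Discrete test

The discrete test of [1] places mass $1/4$ at each of $\pm e_1,\pm e_2$. Its eight projection vectors lie on the two axes and the two diagonals.

**Corollary.** *For this target, the axes and diagonals are conclusive if and only if $1/2<\alpha<2$. For $1/2<\alpha<1$, three directions are necessary and sufficient. For $0<\alpha\le1/2$ and all small $\varepsilon>0$,*

$$\phi(t)=\exp\left\{-\frac{|t_1|^\alpha+|t_2|^\alpha}2+\mathrm i\varepsilon\,\frac{t_1^2t_2(t_1^2-t_2^2)}{(t_1^2+t_2^2)^2}\right\}\tag{12}$$

*is the characteristic function of a non-stable vector. All its projections are $\alpha$-stable with the prescribed scale and skewness, and those on the axes and diagonals have exactly the prescribed law.*

*Proof.* The function (7) with $h_1=e_2$ and $h_2=e_1$ involves only the axes and diagonals. These directions therefore confine a competing spectral measure to the axes. Every centered measure on the axes is symmetric. So for $\alpha>1/2$ the competitor is stable, by Theorem 1 when $\alpha<1$ and by [2, Theorem 2.1.5] otherwise. Its coordinates are then independent and have the right laws.

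The count of three is Theorem 4 with $m=2$. Formula (12) is an instance of Theorem 2(b). Its location function is nonzero and vanishes on the axes and diagonals, so it is not linear. ∎

Under (12), each KS statistic of the test has exactly its null distribution, at every sample size. This limits what the test can certify, and does not indicate an error in the AUB-HTP generator. Both values of $\alpha$ used for validation in [1] lie in the conclusive range.

## 5 Conclusion

For $\alpha<1$, this paper identified all spectral measures for which stable projections fail to imply a stable vector. The answer changes at $\alpha=1/2$. For a symmetric discrete target that is not carried by a line, the same value decides whether finitely many projections can identify it among projection-stable laws. In the plane, for $1/2<\alpha<1$, such a target on $m$ lines requires exactly $m+1$ directions.

Theorem 3 does not cover the case where $d\geq3$, $\alpha\le1/2$, and a discrete $\Lambda$ with non-symmetric support surrounds no plane. The exact number of directions for $d\geq3$ or $\alpha\geq1$, and the finite-sample power of a conclusive test, are also left open.

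## Appendix A. Positivity of the perturbed characteristic function

Write $P=P_\Lambda$ and $\Psi=\Psi_\Lambda$. For a finite signed measure $\kappa$, let $\exp^*\kappa=\sum_{n\ge0}\kappa^{*n}/n!$. For a unit vector $v$, let $\pi_v$ be the image of $(1+r)^{-1-\alpha}dr$, $r>0$, under $r\mapsto rv$.

**Lemma 4.**

- *(a) If $v$ is an atom of $\Lambda$, then $\pi_v*P\le CP$.*
- *(b) If $\Lambda$ surrounds $\mathbb R^d$, there is $b>0$ such that $W(dx)=e^{-b\|x\|}dx$ satisfies $W*P\le CP$.*

*Proof.* In both parts, it suffices to prove the inequality for a convolution factor of $P$.

(a) Splitting the convolution integral at its midpoint gives $\pi_v*\pi_v\le C_0\pi_v$. Choose $c$ with $c\pi_v\le\nu$. After normalization, $\exp^*(c\pi_v)$ is a factor of $P$, and

$$\pi_v*\exp^*(c\pi_v)\le e^{cC_0}\pi_v\le c^{-1}e^{cC_0}\exp^*(c\pi_v).$$

(b) By compactness, there are $s_1,\dots,s_n$ in the support of $\Lambda$ and $a>0$ such that $\max_j\langle\theta,s_j\rangle\geq2a$ for every unit vector $\theta$. Let $A_j$ be the cap of radius $a$ about $s_j$. For any choice of one point in each cap, the convex hull of these points contains the ball of radius $a$ about the origin.

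Let $\nu_j$ be the image of $ce^{-r}dr\,\Lambda|_{A_j}(ds)$, with $c$ so small that $\sum_j\nu_j\le\nu$. Take independent compound Poisson vectors with these Lévy measures,

$$Y_j=\sum_{k=1}^{N_j}E_{jk}V_{jk}.$$

Here $N_j$ is Poisson with mean $\lambda_j>0$, the $E_{jk}$ are standard exponential, and $V_{jk}\in A_j$ is defined for all $k\geq1$. The law $P'$ of $\sum_jY_j$ is a factor of $P$.

Let $E'_j$ be further independent exponential variables of rate $2$. Both $E'_j$ and $E_{j1}+E'_j$ have densities bounded by $2e^{-r}$. Conditioning on $N_j$, and using $\Pr(N_j=0)=\Pr(N_j=1)/\lambda_j$, we obtain

$$\operatorname{law}(Y_j+E'_jV_{j1})\le(2+2/\lambda_j)\operatorname{law}(Y_j).\tag{13}$$

Now condition on everything except $E'=(E'_j)$. Let $B$ be the matrix with columns $V_{j1}$, and let $\mathbf 1=(1,\dots,1)$. For each $x$, the convex hull property gives $z\in[0,\infty)^n$ with

$$B(z+\mathbf 1)=x,\qquad\sum_jz_j\le(\|x\|+n)/a.$$

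The density of $BE'$ at $x$ equals $\det(BB^T)^{-1/2}$ times the integral of the density of $E'$ over $\{y:By=x\}$. Restrict this integral to the unit ball about $z+\mathbf 1$, which lies in the nonnegative orthant. Since $\det(BB^T)\le n^d$, the density is at least $ce^{-2\|x\|/a}$, uniformly in $B$.

With $b=2/a$, we conclude that

$$c\,W*P'\le\operatorname{law}\Big(\sum_jY_j+BE'\Big)\le CP',$$

where the second inequality is the convolution of the inequalities (13). ∎

*Proof of Proposition 1.* We may assume $\rho\neq0$. By (3), we may also assume that $\Lambda$ surrounds the whole space. In case (i), replace $\Lambda$ by $\rho$ and work in the span of its support. In case (ii), replace $\Lambda$ by $\Lambda|_G$ and work in $G$, so that $d\alpha\le1$.

Let $\kappa$ be the restriction of $\eta_\rho$ to $\{\|y\|>1\}$. By (5), $\delta_\rho=g_0+g_1$, where

$$g_0(t)=-\int_{\|y\|\le1}\left(\sin\langle t,y\rangle-\langle t,y\rangle\right)\eta_\rho(dy),\qquad \mathrm ig_1(t)=\frac12\int e^{\mathrm i\langle t,y\rangle}(\check\kappa-\kappa)(dy).$$

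We show that $e^{-\Psi+\mathrm i\varepsilon g_1}$ and $e^{-2\Psi+\mathrm i\varepsilon g_0}$ are characteristic functions for small $\varepsilon>0$. Multiplying them and replacing $t$ by $t/\varepsilon$ then proves the proposition. Both functions equal $1$ at the origin, so only positivity needs to be checked.

*Large jumps.* In case (i), $\kappa\le C\nu$, because $r^{-2}\le r^{-1-\alpha}$ for $r>1$. For small $\varepsilon$, the measure $\nu+\frac\varepsilon2(\check\kappa-\kappa)$ is nonnegative, and it is the Lévy measure of the required law.

In case (ii), Carathéodory's theorem shows that the space is covered by the cones generated by bases $v_1,\dots,v_d$ of atoms. On such a cone, $\pi_{v_1}*\dots*\pi_{v_d}$ has density at least $c(1+\|y\|)^{-d-d\alpha}$. The density of $\kappa$ is at most $C(1+\|y\|)^{-d-1}$. Since $d\alpha\le1$, repeated use of Lemma 4(a) gives $\kappa*P\le CP$. Hence, for small $\varepsilon$,

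$$\exp^*(-\varepsilon\kappa/2)*P\geq(2-e^{C\varepsilon/2})P\geq0.$$

Convolving with $\exp^*(\varepsilon\check\kappa/2)$ gives the required law.

*Small jumps.* Let $\Psi_0$ be the integral (1) restricted to $\|y\|\le1$, and let $P_0$ have characteristic function $e^{-\Psi_0}$. Both $\Psi_0$ and $g_0$ are entire. With $b$ from Lemma 4(b), we have, uniformly for real $t$ and $\|w\|\le b$,

$$\operatorname{Re}\Psi_0(t+\mathrm iw)\geq\operatorname{Re}\Psi(t)-C\geq c\|t\|^\alpha-C,\tag{14}$$

$$|\operatorname{Im}g_0(t+\mathrm iw)|\le C\int_0^1\left(r\min\{1,r^2\|t\|^2\}+r^3\right)\frac{dr}{r^2}\le C\ln(2+\|t\|),\tag{15}$$

$$|\operatorname{Re}g_0(t+\mathrm iw)|\le C(1+\|t\|^2).\tag{16}$$

Inequality (14) holds because $\int\min\{1,\|y\|\}\nu(dy)<\infty$ and the support of $\Lambda$ spans the space. Inequalities (15) and (16) follow from $\sin(p+\mathrm iq)=\sin p\cosh q+\mathrm i\cos p\sinh q$.

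For $0<\varepsilon\le1$, we have $|e^{\mathrm i\varepsilon z}-1|\le\varepsilon|z|e^{|\operatorname{Im}z|}$. So $F_\varepsilon=e^{-\Psi_0}(e^{\mathrm i\varepsilon g_0}-1)$ satisfies

$$|F_\varepsilon(t+\mathrm iw)|\le C\varepsilon e^{-c\|t\|^\alpha}.$$

Its inverse Fourier transform $h_\varepsilon$ is real, because $g_0$ is real and odd. Shifting the contour by $\mathrm iw$, with $w=-bx/\|x\|$, gives $|h_\varepsilon(x)|\le C\varepsilon e^{-b\|x\|}$.

The triangle inequality gives $W*P_0\geq cW$. Together with Lemma 4(b), this yields

$$|h_\varepsilon|*P\le C\varepsilon\,P_0*W*P\le C\varepsilon\,P_0*P,$$

with constants independent of $\varepsilon$. Thus $(P_0+h_\varepsilon\,dx)*P\geq0$ for small $\varepsilon$. Its Fourier transform is $e^{-\Psi_0-\Psi+\mathrm i\varepsilon g_0}$. Multiplying by the compound Poisson characteristic function $e^{-(\Psi-\Psi_0)}$ completes the proof. ∎

## Appendix B. Restrictions on the location function

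After multiplying $\Lambda$ by a constant, we may take a vector $X$ with characteristic function $e^{-\Psi+\mathrm i\delta}$.

*Proof of Proposition 2.* Let $Z$ have law $P_\Lambda$, and let $f\in C_c^\infty$. As $R\to\infty$,

$$R\,\mathbb E[f(X/R)-f(Z/R)]=\int\tilde f(t)\,e^{-R^{-\alpha}\Psi(t)}\,R\left(e^{\mathrm i\delta(t)/R}-1\right)dt\longrightarrow\langle T_\delta,f\rangle,\tag{17}$$

where the limit is due to dominated convergence.

We may write $Z=\sum_jZ_jv_j$, where the $v_j$ are the atoms and the $Z_j$ are independent and positive, with $\Pr(Z_j>r)=O(r^{-\alpha})$. Put $k=\lfloor1/\alpha\rfloor$, and suppose that the support of $f$ misses $K$. Then $f(Z/R)\neq0$ requires at least $k+1$ of the $Z_j$ to exceed $cR$. Hence

$$\mathbb Ef(Z/R)=O(R^{-(k+1)\alpha})=o(1/R).$$

By (17), $\langle T_\delta,f\rangle\geq0$ whenever such an $f$ is nonnegative. Since $T_\delta$ is odd, it is also nonpositive off $-K$. It therefore vanishes off $K\cup(-K)$. ∎

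*Proof of Proposition 3.* We use induction on $d$. The claim is trivial if $H=\mathbb R^d$. It is also trivial if $d=1$, because every location function is then linear.

Otherwise, Lemma 3 shows that $\Lambda$ does not surround $\mathbb R^d$. After a rotation, it is carried by $\{s_d\geq0\}$. Let $G=\{s_d=0\}$. Every centered measure dominated by $\Lambda$ is carried by $G$, so $\Lambda$ and $\Lambda|_G$ have the same space $H$.

Subtracting a linear function, we may assume $\delta(e_d)=0$. Then $X_d$ is either zero or a positive stable variable. It suffices to prove that $\delta(t',t_d)=\delta(t',0)$ and that $\delta(\cdot,0)\in\mathcal D(\Lambda|_G)$.

For $\operatorname{Im}z\geq0$, define

$$F_{t'}(z)=e^{\Psi(t',z)}\,\mathbb E\left[e^{\mathrm i\langle t',X'\rangle+\mathrm izX_d}\right],$$

where $X=(X',X_d)$ and $\Psi$ is extended by (1). This function is holomorphic in the open half-plane and continuous on its closure. On the real axis, it equals $e^{\mathrm i\delta(t',z)}$. Since $|\Psi(t',z)|\le C(\|t'\|+|z|)^\alpha$ and $\alpha<1$, the Phragmén–Lindelöf principle gives $|F_{t'}|\le1$.

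The identity $F_{t'}(z)=F_{t'/n}(z/n)^n$ holds on the real axis, and hence on the half-plane. As $F_{t'/n}(z/n)\to1$, the function $F_{t'}$ has no zeros. Thus $-\ln|F_{t'}|$ is a nonnegative harmonic function that vanishes continuously on the real axis. It must equal $\tau\operatorname{Im}z$ for some $\tau\geq0$.

It follows that $F_{t'}(z)=F_{t'}(0)e^{\mathrm i\tau z}$, so $\delta(t',z)=\delta(t',0)+\tau z$ for real $z$. But $\delta(t',z)/z=\delta(t'/z,1)\to\delta(e_d)=0$ as $z\to\infty$. Hence $\tau=0$, which proves the first assertion.

Taking $z=\mathrm i\lambda$ with $\lambda>0$ now gives

$$\frac{\mathbb E\left[e^{\mathrm i\langle t',X'\rangle-\lambda X_d}\right]}{\mathbb E\left[e^{-\lambda X_d}\right]}=\exp\left\{-\int\left(1-e^{\mathrm i\langle t',y'\rangle}\right)e^{-\lambda y_d}\,\nu(dy)+\mathrm i\delta(t',0)\right\}.$$

The left side is a characteristic function in $t'$. As $\lambda\to\infty$, the right side tends to the continuous function $\exp\{-\Psi_{\Lambda|_G}(t')+\mathrm i\delta(t',0)\}$. Lévy's continuity theorem gives $\delta(\cdot,0)\in\mathcal D(\Lambda|_G)$. ∎
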